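# Solving (some) of a set of quadratic equalities: Algorithms and low-degree lower bounds for Gaussian phase retrieval with many outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study real phase retrieval in dimension $n$ from $m$ Gaussian measurements, when a fraction $p$ of them, at random locations, take adversarial values. Duchi and Ruan give a guarantee in this model for $p<1/4$ and $m\gtrsim n$. We show that for $p=\frac12-\gamma$ the signal is identifiable once $m\ge 2n$, and recoverable in polynomial time once $m\gtrsim\min\{n/\gamma^2,n^2\}$. Conversely, for a suitable adversary, polynomials of degree $D\lesssim n$ cannot detect the signal when $m\lesssim\min\{n/\gamma^2,n^2/D\}$. For each fixed $p\in[\frac12,1)$ we characterize an integer $k$, between $\lfloor\frac1{1-p}\rfloor$ and twice that value, that governs the problem. With $O(n^k)$ measurements, a polynomial-time algorithm finds a short list containing the signal to any accuracy, while degree-$D$ polynomials need order $n^k/D^{k-1}$ measurements to detect it.

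## 1 Introduction

We are given vectors $a_1,\dots,a_m\in\mathbb R^n$, the rows of a matrix $A$, and scalars $b_i\ge0$. An unknown signal $x_\star\in\mathbb R^n$ satisfies
$$b_i=\langle a_i,x_\star\rangle^2\quad\text{for } i\in\mathcal I, \tag{1}$$
where $\mathcal I\subset[m]$ is an unknown set of inliers. The goal is to find $x_\star$ up to sign. Duchi and Ruan [1] minimize
$$f(x)=\frac1m\sum_{i=1}^m\big|\langle a_i,x\rangle^2-b_i\big| \tag{2}$$
by a prox-linear method started from a spectral estimate. We work with the stronger of their two corruption models (their Model 2), in the following form.

**Model.** The $a_i$ are i.i.d. $\mathsf N(0,I_n)$. The set $\mathcal I$ is uniformly random of size $\alpha m$ and independent of $A$, where $\alpha=1-p$. Given $\mathcal I$, the inlying vectors are independent of the outlying data $(a_i,b_i)_{i\notin\mathcal I}$. The outlying values are otherwise arbitrary.

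Their Theorem 3 treats this model for $p<1/4$ with $m$ a constant multiple of $n$, and they note that the bounds degrade as $p$ grows. We ask how large $p$ can be, and how many measurements it then costs.

The table summarizes our answer, up to constant factors. The last column gives the number of measurements below which polynomials of degree $D\le cn$ cannot distinguish corrupted data from data with no signal.

| Outlier fraction | Polynomial-time algorithm | Degree-$D$ lower bound |
|---|---|---|
| $p=\frac12-\gamma$, any $\gamma>0$ | $\min\{n/\gamma^2,\ n^2\}$ | $\min\{n/\gamma^2,\ n^2/D\}$ |
| $p=\frac12$ | $n^2$ | $n^2/D$ |
| fixed $p=1-\alpha\in[\frac12,1)$ | $n^{k(\alpha)}$ | $n^{k(\alpha)}/D^{k(\alpha)-1}$ |

The constants are numerical in the first two rows and depend on $\alpha$ in the third. When $p\ge\frac12$ the outliers can imitate a second signal, so the algorithm returns a list, of size less than $4/\alpha$. The integer $k(\alpha)$ is defined by a one-dimensional moment problem and satisfies $\lfloor1/\alpha\rfloor\le k(\alpha)\le2\lfloor1/\alpha\rfloor$.

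These costs are not statistical. For every $p<\frac12$, already $2n$ measurements determine the signal.

### 1.1 Related work and approaches to outliers

A small constant fraction of outliers can be handled by median truncation [2] or by an $\ell_1$ version of PhaseLift [3], and this remains possible when the vectors $a_i$ are also corrupted [5]. Huang, Li and Xu [4] find sharp breakdown fractions for $\ell_1$ methods when the adversary also chooses the locations. For the intensity loss the fraction is about $0.1185$. Random locations with adversarial values correspond to Massart noise, which Diakonikolas, Park and Tzamos [6] study for linear and ReLU regression with $p<\frac12$.

For linear regression with an inlier fraction $\alpha\le\frac12$, sum-of-squares methods recover a list from $n^{\mathrm{poly}(1/\alpha)}$ samples [7, 8], and there is a statistical query lower bound with exponent of order $\alpha^{-1/2}$ [9]. In that model the outlying covariates are arbitrary. Our adversary must leave them exactly Gaussian.

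The closest work is that of Damian, Pillaud-Vivien, Lee and Bruna [11], which builds on the analysis of spectral methods by Mondelli and Montanari [10]. They consider i.i.d. labels that depend on $a_i$ only through $\langle a_i,x_\star\rangle$. They show that the first nonvanishing conditional Hermite moment governs the sample complexity, and Section 3.1 follows their low-degree calculation.

Two further ingredients are needed here. We must determine how many moments the adversary can cancel. We also need an algorithm that keeps the same exponent when the outlying labels are chosen jointly, may depend on all coordinates, and may contain decoy signals at every scale. Our algorithm borrows tensor unfolding from [14], and the use of moments conditioned on labels and on earlier estimates from [12, 13].

Low-degree lower bounds are standard evidence of computational hardness [15], but they do not rule out all efficient algorithms. For example, lattice methods solve uncorrupted real phase retrieval from $n+1$ measurements [16].

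### 1.2 Our contributions and outline

Section 2 defines the critical inlier fractions and the exponent $k(\alpha)$, and Section 3 proves the lower bound. Section 4 gives the algorithm. We analyze it under two deterministic conditions and then show that Gaussian matrices satisfy them. Section 5 treats $p<\frac12$, and shows that the objective (2) needs order $n/\gamma^2$ measurements even when this far exceeds $n^2$. The constants in our algorithm come from a compactness argument, and we make no claim about its practical performance.

**Notation.** We write $d(x,y)=\min\{\|x-y\|,\|x+y\|\}$, and $\|\cdot\|_*$ is the nuclear norm. The equalities that $x$ satisfies to accuracy $t$ form the set
$$S(x,t)=\big\{i:\big||\langle a_i,x\rangle|-\sqrt{b_i}\big|\le t\big\}.$$
Throughout, $Z\sim\mathsf N(0,1)$ and $h_\ell$ is the orthonormal Hermite polynomial of degree $\ell$. With $\iota=\sqrt{-1}$ and $g\sim\mathsf N(0,I_n)$, the Hermite tensor is $H_\ell(a)=(\ell!)^{-1/2}\,\mathbb E_g(a+\iota g)^{\otimes\ell}$. It satisfies $\langle H_\ell(a),v^{\otimes \ell}\rangle=h_\ell(\langle a,v\rangle)$ for unit $v$, and $\mathbb E\langle H_\ell(a),U\rangle^2\le\|U\|^2$ for standard Gaussian $a$. Running times count real arithmetic operations, with eigendecomposition at cubic cost.

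## 2 Blind corruptions and critical fractions

Consider one measurement of a unit signal. Let $Z=\langle a,x_\star\rangle$, and let $Y=\sqrt b$ be the reported amplitude. An inlier has the law $\pi_0$ of $(Z,|Z|)$. An outlier may have any joint law in which $Z$ is standard normal.

We therefore let $\mathcal C_\alpha$ be the set of laws $\pi$ on $\mathbb R\times[0,\infty]$ that have a standard normal first marginal and satisfy $\pi\ge\alpha\pi_0$.

**Definition 1.** A law $\pi$ is *$k$-blind* if $\mathbb E_\pi[h_{2j}(Z)\mid Y]=0$ for $j=1,\dots,k$. We set
$$\alpha_k=\sup\{\alpha:\mathcal C_\alpha\text{ contains a $k$-blind law}\},\qquad k(\alpha)=\min\{k\ge1:\alpha>\alpha_k\}.$$

Laws with a standard normal first marginal form a weakly compact set. On this set $\pi\mapsto\int w(y)h_\ell(z)\,d\pi$ is continuous for every $w\in C[0,\infty]$, so the supremum is attained. Relabeling $Y=\infty$ as $Y=0$ preserves blindness and membership in $\mathcal C_\alpha$, and so does multiplying $Z$ by an independent random sign. We may thus take any blind law to have finite $Y$ and to be symmetric in $Z$.

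**Example 1** (Hiding from spectral initializers). Let $M=\mathbb E(Z^2-1)_+=\mathbb E(Z^2-1)_-$. Let $\nu_\pm$ be the law of $|Z|$ reweighted by $(Z^2-1)_\pm/M$. An outlier reports a fresh draw from $\nu_-$ if $|Z|>1$, and a fresh draw from $\nu_+$ otherwise.

For bounded $w$, the mean of $w(Y)(Z^2-1)$ is $M(\int w\,d\nu_+-\int w\,d\nu_-)$ for an inlier, and the negative of this for an outlier. The equal mixture is therefore $1$-blind. At $p=\frac12$, the matrix $\mathbb E[w(Y)aa^T]$ is then a multiple of the identity for every bounded $w$, including the indicator weights used in [1]. ◇

**Proposition 1.** *For all $k,j\ge1$,*
$$\alpha_1=\tfrac12,\qquad \alpha_2<\tfrac12,\qquad \alpha_k\ge\frac1{k+1},\qquad \alpha_{2j}\le\frac1{j+1}.$$
*Consequently $k(\alpha)=1$ exactly when $\alpha>\frac12$, we have $k(\frac12)=2$, and $\lfloor1/\alpha\rfloor\le k(\alpha)\le2\lfloor1/\alpha\rfloor$.*

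### 2.1 Proof of Proposition 1

*Construction.* The idea is to write the Gaussian law as a mixture of quadrature rules with at most $k+1$ nodes, and to report a uniformly random node.

Partition $[0,\infty)$ into finitely many intervals $J_l$, and define
$$\mu_l=\mathbb P(|Z|\in J_l),\qquad \phi_l=\mathbb E\big[(h_2(Z),h_4(Z),\dots,h_{2k}(Z))\ \big|\ |Z|\in J_l\big]\in\mathbb R^k.$$
The probability vectors $\nu$ with $\sum_l\nu_l\phi_l=0$ form a polytope containing $\mu$. Each vertex has at most $k+1$ nonzero entries.

Draw a random vertex $V$ with $\mathbb EV=\mu$. Draw an index $l$ from $V$, and draw $Z$ conditioned on $|Z|\in J_l$. Given $V$, independently draw $l'$ uniformly from the support of $V$, and let $Y$ be the left endpoint of $J_{l'}$.

Then $Z$ is standard normal, and $\mathbb E[h_{2j}(Z)\mid V,l']=0$ for $1\le j\le k$. Moreover, $\mathbb P(l'=l\mid V,Z)\ge1/(k+1)$. Now refine the partition so that its mesh tends to zero on bounded sets. Any weak limit point of the laws of $(Z,Y)$ is $k$-blind and dominates $\pi_0/(k+1)$. Hence $\alpha_k\ge1/(k+1)$.

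*Upper bounds.* Write $\pi=\alpha\pi_0+(1-\alpha)\nu$, where $\nu$ has a standard normal first marginal and $Y$ is finite. If $\pi$ is $1$-blind, then
$$0=\mathbb E_\pi\big[1\{Y>1\}(Z^2-1)\big]\ge\alpha M-(1-\alpha)M,$$
so $\alpha_1\le\frac12$.

Next suppose $\pi$ is $2j$-blind. We use the classical Christoffel function bound on the mass of an atom. Let
$$\Gamma(y,z)=\sum_{i=0}^jh_{2i}(y)h_{2i}(z),\qquad P_y(z)=\Gamma(y,z)^2/\Gamma(y,y).$$
Each $P_y$ is a nonnegative even polynomial of degree at most $4j$ with Gaussian mean one. Blindness gives $\mathbb E_\pi[P_Y(Z)\mid Y]=1$, so
$$1=\alpha\,\mathbb E\,\Gamma(Z,Z)+(1-\alpha)\,\mathbb E_\nu P_Y(Z)\ge\alpha(j+1).$$

If $j=1$ and $\alpha=\frac12$, equality forces $1+h_2(Y)h_2(Z)=0$ almost surely under $\nu$. Since $h_2\ge-1/\sqrt2$, this fails whenever $1\le Z^2<3$, an event of positive probability. Because the supremum $\alpha_2$ is attained, $\alpha_2<\frac12$. The claims about $k(\alpha)$ follow from its definition. ∎

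## 3 The lower bound

A function $F(A,b)$ has *degree $D$* if it is a polynomial of degree at most $D$ in $A$. Its coefficients may be arbitrary measurable functions of $b$, so any preprocessing of the observations is allowed.

**Theorem 1.** *For each $k\ge2$ and $\delta>0$ there are $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, $1\le D\le cn$, $\gamma=(\alpha-\alpha_{k-1})_+$, and*
$$m\le c\min\Big\{\frac n{\gamma^2},\ \frac{n^k}{D^{k-1}}\Big\}.$$
*Then there is a law $P$ of $(A,b)$, within total variation distance $n^{-2}$ of an instance of the Model with inlier fraction $\alpha$ and $x_\star$ uniform on the unit sphere, such that*
$$|\mathbb E_PF-\mathbb E_QF|\le\delta\sqrt{\operatorname{Var}_QF}$$
*for every $F\in L^2(Q)$ of degree $D$. Here $Q$ is the law under which $A$ and $b$ are independent and have the same marginals as under $P$.*

Taking $k=2$ gives the lower bounds in the first two rows of the table. Taking $k=k(\alpha)$ makes $\gamma=0$ and gives the third.

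The theorem concerns detection, which is no harder than recovery when $m\ge C(\alpha)n$. Set $\epsilon=\alpha/16$. Under $P$, with high probability, every $x$ with $d(x,x_\star)\le\epsilon$ has $\|x\|\ge\frac12$ and $|S(x,\epsilon)|\ge\alpha m/2$ (see Lemma 3 below). Under $Q$, each $x$ with $\|x\|\ge\frac12$ has $\mathbb P(i\in S(x,\epsilon))\le\alpha/4$, so by the VC inequality, with high probability no such vector exists. Inspecting a recovered list therefore distinguishes $P$ from $Q$.

### 3.1 Proof of Theorem 1

*The instance.* Let $\pi\in\mathcal C_{\alpha_{k-1}}$ be $(k-1)$-blind and symmetric in $Z$, with finite $Y$. Define
$$\alpha'=\min\Big\{1,\ \alpha_{k-1}+\gamma+\sqrt{\tfrac{\log n}m}\Big\},\qquad\theta=\frac{\alpha'-\alpha_{k-1}}{1-\alpha_{k-1}},\qquad\pi'=\theta\pi_0+(1-\theta)\pi .$$
Then $\pi'=\alpha'\pi_0+(1-\alpha')\nu$ for some $\nu$ with a standard normal first marginal. Proposition 1 gives $\alpha'\ge1/k$ and $\alpha_{k-1}\le\frac12$, and the latter implies
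$$m\theta^2\le8m\gamma^2+8\log n. \tag{3}$$

Under $P$, draw $x_\star$ uniformly from the sphere, $(Z_i,Y_i)$ i.i.d. from $\pi'$, and $g_i$ i.i.d. from $\mathsf N(0,I_n)$, all independently. Set
$$a_i=Z_ix_\star+(I_n-x_\star x_\star^T)g_i,\qquad b_i=Y_i^2.$$

The set of indices drawn from the component $\alpha'\pi_0$ is independent of $(x_\star,A)$. By Hoeffding's inequality it has at least $\alpha m$ elements with probability at least $1-n^{-2}$. Conditionally on this event, let $\mathcal I$ be a uniformly random subset of it of size $\alpha m$. The result is an instance of the Model.

*Hermite coefficients.* Let $\zeta_\ell(Y)=\mathbb E_{\pi'}[h_\ell(Z)\mid Y]$ and $\lambda_\ell=\mathbb E\zeta_\ell(Y)^2\le1$. By symmetry, $\lambda_\ell=0$ for odd $\ell$. For even $\ell$ with $0<\ell<2k$ and any square-integrable $w$, blindness and $\pi'\ge\pi_0/k$ give
$$\mathbb E_{\pi'}[w(Y)h_\ell(Z)]=\theta\,\mathbb E[w(|Z|)h_\ell(Z)]\le\theta\sqrt{k\,\mathbb E_{\pi'}w(Y)^2}.$$
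Hence $\lambda_\ell\le k\theta^2$ for these $\ell$. The series $G(u)=\sum_{l\ge0}\lambda_{2l}u^l$ therefore satisfies
$$G(u)\le1+2k\theta^2u+2u^k\qquad\text{for }0\le u\le\tfrac12. \tag{4}$$

*The low-degree norm.* Expand $F=\sum_{|\mu|\le D}F_\mu(b)h_\mu(A)$ in the orthonormal multivariate Hermite basis. Let $L_\mu(b)=\mathbb E_P[h_\mu(A)\mid b]$. Since $b$ has the same law under $P$ and $Q$, Cauchy–Schwarz gives
$$|\mathbb E_PF-\mathbb E_QF|^2\le\operatorname{Var}_Q(F)\sum_{0<|\mu|\le D}\mathbb EL_\mu^2.$$

For a single row and a multi-index $\mu$ of degree $\ell$,
$$\mathbb E[h_\mu(a_i)\mid b_i,x_\star]=\zeta_\ell(Y_i)\sqrt{\ell!/\mu!}\;x_\star^\mu.$$
The rows are independent given $x_\star$, and $b$ is independent of $x_\star$. Write $L_\mu^2$ using an independent copy $x'$ of $x_\star$, and apply the multinomial theorem in each row. This yields
$$\sum_{0<|\mu|\le D}\mathbb EL_\mu^2=\sum_{1\le j\le D/2}\mathbb E\langle x_\star,x'\rangle^{2j}\cdot[u^j]G(u)^m ,$$
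where $[u^j]$ extracts a coefficient.

We have $\mathbb E\langle x_\star,x'\rangle^{2j}\le(2j/n)^j$. Since $G$ has nonnegative coefficients, $[u^j]G^m\le u^{-j}G(u)^m$ for every $u\in(0,\frac12]$. Choose $\Lambda$ so that $\sum_{j\ge1}(2e/\Lambda)^j\le\delta^2$, and take $u=\Lambda j/n$. If $c$ is small and $n_0$ is large, then $u\le\frac12$, and (3) and (4) give
$$m\log G(u)\le j\Big(\frac{2k\Lambda m\theta^2}{n}+\frac{2\Lambda^kmD^{k-1}}{n^k}\Big)\le j.$$
The $j$th term of the sum is thus at most $(2e/\Lambda)^j$, which proves the theorem. ∎

## 4 List recovery: algorithm and convergence analysis

Fix $k\ge1$ and $\alpha>\alpha_k$. Our analysis rests on two conditions on $(A,\mathcal I)$, neither of which involves the signal or the observations. The first says that the inlying and the outlying vectors each look Gaussian in low-dimensional projections.

**Condition 1** (with parameter $\eta$). Let $W\in\{\mathcal I,\mathcal I^c\}$ and $\ell\in\{0,2k\}$. For every unit $v$ and every Boolean combination $B$ of at most four half-spaces,
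$$\Big|\frac1m\sum_{i\in W}\Big(1_B(a_i)\langle a_i,v\rangle^\ell-\mathbb E\big[1_B(a)\langle a,v\rangle^\ell\big]\Big)\Big|\le\eta,\qquad a\sim\mathsf N(0,I_n).$$

The second limits the number of large eigenvalues that any reweighting of the data can create.

**Condition 2** (with parameter $R$). For every $1\le j\le k$, every orthonormal family of at most $R$ tensors $u_l\in(\mathbb R^n)^{\otimes j}$, and all signs $\sigma_l$,
$$\frac1m\sum_{i=1}^m\Big|\Big\langle H_{2j}(a_i),\sum_l\sigma_l\,u_l\otimes u_l\Big\rangle\Big|\le2\sqrt R.$$

### 4.1 The algorithm

Given a candidate $x$ and a radius $\rho>0$, define residuals and a selection region by
$$y_i=\frac{\big|\sqrt{b_i}-|\langle a_i,x\rangle|\big|}{\rho},\qquad B=\begin{cases}\{a:|\langle a,x\rangle|\le\kappa\rho\}&\text{if }\|x\|\le\rho/\kappa^2,\\ \mathbb R^n&\text{otherwise.}\end{cases}$$
Suppose $\|x_\star-x\|\le\rho$ and $\kappa$ is small. Then for most inliers in $B$, the residual $y_i$ is close to $|\langle a_i,x_\star-x\rangle|/\rho$. Finding the error $x_\star-x$ is thus another phase retrieval problem with the same inlier fraction. We look for its direction in the tensors
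$$T_{j,r}=\frac1m\sum_{i=1}^m1_B(a_i)\,e^{-ry_i}H_{2j}(a_i),\qquad 1\le j\le k,\quad 1\le r\le r_0. \tag{5}$$

The next lemma shows that the adversary cannot hide the error from all of them.

**Lemma 1.** *There are $r_0\in\mathbb N$ and $\kappa,\eta,\tau\in(0,1)$, depending only on $(\alpha,k)$, with the following property. Suppose $|\mathcal I|\ge\alpha m$, and that (1) and Condition 1 hold. Let $x_\star-x=s\rho v$, where $s\in[\frac12,1]$, $\|v\|=1$ and $|\langle v,x\rangle|\le\kappa\|x\|$. Then some tensor in (5) satisfies $|\langle T_{j,r},v^{\otimes2j}\rangle|\ge\tau$.*

We may assume $\eta\le\alpha^2/128$. Define the constants
$$R=\Big\lceil\frac{16}{\tau^2}\Big\rceil,\quad\beta=\frac{\tau}{4\sqrt R},\quad c_0=\min\big\{\kappa,\sqrt{\beta/2}\big\},\quad\omega=\sqrt{1-c_0^2/4},\quad K=\frac{256}{\alpha^2}.$$
Let $q$ be the least integer with $(K+1)\omega^q\le\frac12$.

**Procedure** $\mathrm{Refine}(x,\rho)$.

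1. View each $T_{j,r}$ as a symmetric $n^j\times n^j$ matrix. Take the $R$ eigenvectors whose eigenvalues are largest in magnitude.
2. Reshape each of these to an $n\times n^{j-1}$ matrix, and take its top $\lceil2/\beta\rceil$ left singular vectors. (In both steps, take all vectors if there are fewer.)
3. Let $\mathcal E$ consist of these unit vectors, together with $x/\|x\|$ if $x\ne0$. Return $\{x\}\cup\{x\pm\frac12c_0\rho e:e\in\mathcal E\}$.

**Algorithm 1** (accuracy $\epsilon$). Start with $\mathcal L=\{0\}$ and $\rho=\max_i\sqrt{b_i}$. While $\rho>\epsilon$, repeat the following steps, and then return $\mathcal L$.

1. For $l=0,\dots,q-1$, replace $\mathcal L$ by $\bigcup_{x\in\mathcal L}\mathrm{Refine}(x,\omega^l\rho)$.
2. Set $t=\omega^q\rho$, and discard every $x$ with $|S(x,t)|<\alpha m/2$.
3. Keep a maximal subset of $\mathcal L$ whose pairwise distances $d$ exceed $Kt$. Halve $\rho$.

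**Theorem 2.** *Let $\alpha>\alpha_k$ and $|\mathcal I|\ge\alpha m$, and let Conditions 1 and 2 hold with the values of $\eta$ and $R$ above. For every $x_\star$, every $b\ge0$ satisfying (1), and every $\epsilon>0$, Algorithm 1 returns fewer than $4/\alpha$ vectors, one of which satisfies $d(x,x_\star)\le\epsilon$. It uses*
$$O_{\alpha,k}\Big((mn^{2k}+n^{3k})\log\big(2+\max_i\sqrt{b_i}/\epsilon\big)\Big)$$
*operations.*

Gaussian matrices satisfy both conditions with no logarithmic loss in $m$. We prove this in Appendix A.

**Proposition 2.** *For all $k,\eta,R$ there is $C<\infty$ such that the following holds. If the $a_i$ are i.i.d. $\mathsf N(0,I_n)$, the set $\mathcal I$ is independent of $A$, and $m\ge Cn^k$, then Conditions 1 and 2 hold with probability at least $1-C/n$.*

Taking $k=k(\alpha)$ gives the upper bounds in the last two rows of the table. This guarantee holds for all signals at once, and the outlying values may even depend on the inlying vectors.

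### 4.2 Proof of Lemma 1

Suppose the lemma is false. Then for each integer $N\ge2$ there is a counterexample with $r_0=N$, $\kappa=1/N$ and $\eta=\tau=N^{-4}$. We extract a $k$-blind law from these counterexamples.

Let $p_B=\mathbb P(a\in B)\ge\mathbb P(|Z|\le\kappa^3)\ge\kappa^3/2$, so that $\eta/p_B\to0$ and $\tau/p_B\to0$. Put $z_i=\langle a_i,v\rangle$ and
$$\pi_N^{\rm in}=\frac1{mp_B}\sum_{i\in\mathcal I:\ a_i\in B}\delta_{(z_i,\,y_i/s)}.$$
Define $\pi_N^{\rm out}$ in the same way from $\mathcal I^c$. Pass to a subsequence along which $|\mathcal I|/m\to\bar\alpha\ge\alpha$ and $s\to\bar s\in[\frac12,1]$.

*First marginals.* If $x\neq0$, let $g=\langle a,x\rangle/\|x\|$. Then $\langle a,v\rangle=cg+\sqrt{1-c^2}\,g'$, where $|c|\le\kappa$ and $g'$ is an independent standard normal. Conditioning on $B$ leaves $g'$ unchanged and makes $|g|$ stochastically smaller. The conditional law of $\langle a,v\rangle$ given $B$ therefore converges to $\mathsf N(0,1)$, together with all its moments. This is also true when $x=0$, since then $B=\mathbb R^n$.

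By Condition 1, the first marginals of $\pi_N^{\rm in}$ and $\pi_N^{\rm out}$ converge weakly to $\bar\alpha\,\mathsf N(0,1)$ and $(1-\bar\alpha)\mathsf N(0,1)$, and their moments of order $2k$ converge as well. Along a further subsequence, the two measures have weak limits $\pi^{\rm in}$ and $\pi^{\rm out}$ on $\mathbb R\times[0,\infty]$.

*Inliers.* With $t_i=\langle a_i,x\rangle/(s\rho)$, an inlier has $y_i/s=\big||t_i+z_i|-|t_i|\big|$. There are two cases.

- If $\|x\|\le\rho/\kappa^2$, then $|t_i|\le2\kappa$ on $B$. Hence $y_i/s$ is within $4\kappa$ of $|z_i|$.
- Otherwise, $y_i/s=|z_i|$ unless $|z_i|>|t_i|$. This event is a Boolean combination of four half-spaces, and its probability is at most $\mathbb P(|g|<\kappa^2|\langle a,v\rangle|)\to0$. By Condition 1, its empirical mass also tends to zero.

It follows that $\pi^{\rm in}=\bar\alpha\pi_0$, and so $\pi=\pi^{\rm in}+\pi^{\rm out}$ belongs to $\mathcal C_\alpha$.

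*Blindness.* Convergence of the moments of order $2k$ makes $z^{2k}$ uniformly integrable. For every $1\le j\le k$ and $r\ge1$ we obtain
$$\int e^{-r\bar sy}h_{2j}(z)\,d\pi=\lim_N\frac{\langle T_{j,r},v^{\otimes2j}\rangle}{p_B}=0.$$
Also $\int h_{2j}(z)\,d\pi=0$. Polynomials in $e^{-\bar sy}$ are dense in $C[0,\infty]$, so $\pi$ is $k$-blind. This contradicts $\alpha>\alpha_k$. ∎

### 4.3 Proof of Theorem 2

We first show that refinement makes progress, and then that pruning keeps the list short.

**Lemma 2.** *If $d(x,x_\star)\le\rho$, then $\mathrm{Refine}(x,\rho)$ contains a point $x'$ with $d(x',x_\star)\le\omega\rho$.*

*Proof.* Choose the sign of $x_\star$ so that $x_\star-x=s\rho v$ with $0\le s\le1$ and $\|v\|=1$. If $s<\frac12$, take $x'=x$. Otherwise it suffices to find $e\in\mathcal E$ with $|\langle e,v\rangle|\ge c_0$. Indeed, one of the points $x\pm\frac12c_0\rho e$ then has squared error at most $\rho^2(s^2-sc_0^2+c_0^2/4)\le\omega^2\rho^2$.

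If $|\langle v,x\rangle|>\kappa\|x\|$, take $e=x/\|x\|$. If not, let $T=T_{j,r}$ be the tensor from Lemma 1, and let $(\lambda_l,u_l)$ be its selected eigenpairs. The weights in (5) lie in $[0,1]$, so Condition 2 gives
$$\sum_l|\lambda_l|=\Big\langle T,\sum_l\operatorname{sign}(\lambda_l)\,u_l\otimes u_l\Big\rangle\le2\sqrt R.$$
Every unselected eigenvalue thus has magnitude at most $2/\sqrt R\le\tau/2$. It follows that $\sum_l|\lambda_l|\langle u_l,v^{\otimes j}\rangle^2\ge\tau/2$, and so $\langle u_l,v^{\otimes j}\rangle^2\ge\beta$ for some $l$.

Let $U$ be the $n\times n^{j-1}$ reshaping of this $u_l$. Then $\operatorname{tr}UU^T=1$ and $v^TUU^Tv\ge\beta$. The eigenvalues of $UU^T$ beyond the first $\lceil2/\beta\rceil$ are at most $\beta/2$. Hence a selected singular vector $e$ has $\langle e,v\rangle^2\ge\beta/2$. ∎

**Lemma 3.** *Let $t>0$.*

1. *If $d(x,x_\star)\le t$, then $|S(x,t)|\ge\alpha m/2$.*
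2. *If $d(x,x')>Kt$, then $|S(x,t)\cap S(x',t)|\le\alpha^2m/32$.*
3. *A family of vectors with $|S(x,t)|\ge\alpha m/2$ and pairwise distances above $Kt$ has fewer than $4/\alpha$ members.*

*Proof.* We use only the case $\ell=0$ of Condition 1, for which $O(n)$ Gaussian measurements suffice.

For (1), choose the sign of $x_\star$ so that $\|x-x_\star\|\le t$. Then $S(x,t)$ contains every inlier with $|\langle a_i,x-x_\star\rangle|\le t$. There are at least $(0.68\alpha-\eta)m\ge\alpha m/2$ of these.

For (2), a common index satisfies $\min_\pm|\langle a_i,x\pm x'\rangle|\le2t$. This union of two slabs has Gaussian measure at most $4/K$, and $4/K+2\eta\le\alpha^2/32$.

For (3), suppose there were $\lceil4/\alpha\rceil\le5/\alpha$ such vectors. By inclusion–exclusion, their sets would cover at least $(2-25/64)m>m$ indices. ∎

We now prove the theorem. By Condition 1, some inlier has $\sqrt{b_i}\ge\|x_\star\|$, so initially $\mathcal L$ contains a point within $\rho$ of $\pm x_\star$.

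Suppose this holds at the start of a round. By Lemma 2, step 1 produces a point within $t$ of $\pm x_\star$. By Lemma 3(1), that point survives step 2. After step 3, some remaining point is within $(K+1)t\le\rho/2$ of $\pm x_\star$, which preserves the invariant.

By Lemma 3(3), each round ends with fewer than $4/\alpha$ points. A round therefore makes $O_{\alpha,k}(1)$ calls to Refine, each costing $O_{\alpha,k}(mn^{2k}+n^{3k})$ operations. ∎

## 5 Phase retrieval with fewer than half outliers

We return to the range considered in [1]. Assume the Model with $p=\frac12-\gamma$, where $\gamma>0$ may depend on $n$ and $m$. The proofs for this section are in Appendix B.

### 5.1 Identifiability

The number of measurements needed to identify the signal stays bounded as $\gamma\to0$.

**Proposition 3.** *Almost surely, every $x\ne\pm x_\star$ satisfies at most $\max\{n,pm\}$ of the equalities $\langle a_i,x\rangle^2=b_i$. In particular, if $m\ge2n$, then $\pm x_\star$ are the only vectors that satisfy a strict majority of them.*

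### 5.2 Stability

The $\ell_1$ approach behaves differently. As in [3], let $\bar f(X)=\frac1m\sum_i|a_i^TXa_i-b_i|$ be the convex lift of (2), so that $f(x)=\bar f(xx^T)$.

**Proposition 4.** *There are numerical constants $c,C>0$ for which the following hold.*

1. *If $m\ge Cn/\gamma^2$, then with probability at least $1-e^{-n}$,*
$$\bar f(X)-\bar f(x_\star x_\star^T)\ge c\gamma\|X-x_\star x_\star^T\|_*\quad\text{for all }X\succeq0.$$
2. *Let $2n\le m\le n/(100\gamma^2)$ and $\|x_\star\|=1$, and let every outlier equal $m^5$. Then with probability tending to one as $n\to\infty$, the signal $x_\star$ does not minimize $f$.*

Part 1 follows from standard symmetrization arguments. Since $\|xx^T-x_\star x_\star^T\|_*=\|x-x_\star\|\|x+x_\star\|$, it gives the stability condition of [1] with a constant of order $\gamma$. Part 2 shows that order $n/\gamma^2$ measurements are also necessary for that condition to hold at $x_\star$.

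### 5.3 Summary and success guarantees

Because $\alpha_2<\frac12$, we can run Algorithm 1 with $\alpha=\frac12$ and $k=2$, and its constants are then independent of $\gamma$. It needs fewer measurements than the objective (2) once $\gamma\ll n^{-1/2}$.

**Theorem 3.** *There is a numerical constant $C$ such that the following holds. Assume the Model with $p=\frac12-\gamma<\frac12$, let $\epsilon>0$, and let*
$$m\ge C\min\{n/\gamma^2,\ n^2\}.$$
*Then an algorithm that does not know $\gamma$ returns a single vector $\hat x$ with $d(\hat x,x_\star)\le\epsilon$, with probability at least $1-C/n$. Its running time is polynomial in $m$ and $\log(2+\max_i\sqrt{b_i}/\epsilon)$.*

Theorem 1 with $k=2$ matches this sample size up to a constant when $\gamma\ge\sqrt{D/n}$, and up to a factor $O(D)$ for every $\gamma$.

## Appendix A: Proof of Proposition 2

We use three published results.

- **Covariance estimation** (Tikhomirov [17], with fourth moments). Let $X_1,\dots,X_m\in\mathbb R^N$ be i.i.d., centered and isotropic, with $\mathbb E\langle X_i,u\rangle^4\le M_4$ for all unit $u$, and let $m\ge2N$. With probability at least $1-1/N$,
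$$\Big\|\frac1m\sum_iX_iX_i^T-I_N\Big\|_{\rm op}\le C(M_4)\Big(\frac{\max_i\|X_i\|^2}m+\sqrt{\frac Nm}\Big(1+\log^4\frac mN\Big)\Big).$$
- **The VC inequality** (see [20]). For a class of sets of VC dimension $V$ and a fixed $W\subset[m]$, with probability at least $1-e^{-u}$,
$$\sup_B\Big|\frac1m\sum_{i\in W}\big(1_B(a_i)-\mathbb P(a\in B)\big)\Big|\le C\sqrt{(V+u)/m}.$$
- **Semialgebraic classes** (Goldberg and Jerrum [18]). A class of sets defined by a Boolean formula in a bounded number of polynomial inequalities of bounded degree, with $N$ real parameters, has VC dimension $O(N)$.

Both conditions follow from one uniform law of large numbers.

**Lemma 4.** *Fix $k$, $M\ge1$ and $\eta>0$. Let $\mathcal F$ be a class of functions on $\mathbb R^n$ with two properties.*

1. *The sets $\{\varphi>t\}$, for $\varphi\in\mathcal F$ and $t\in\mathbb R$, have VC dimension at most $Mn^k$.*
2. *Each $\varphi\in\mathcal F$ satisfies $|\varphi|\le Q_\varphi$, where $Q_\varphi$ is a sum of squares of polynomials of degree at most $k$ and $\mathbb EQ_\varphi(a)\le M$.*

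*There is $C=C(k,M,\eta)$ such that for $m\ge Cn^k$ and any fixed $W\subset[m]$, with probability at least $1-C/n$,*
$$\sup_{\varphi\in\mathcal F}\Big|\frac1m\sum_{i\in W}\big(\varphi(a_i)-\mathbb E\varphi(a)\big)\Big|\le\eta.$$

*Proof.* Put $\delta=\eta/(5M)$ and $L=9^k/\delta$. Let $\mathcal P$ be the set of polynomials $P$ of degree at most $k$ with $\mathbb EP^2=1$. Gaussian hypercontractivity gives $\mathbb EP^4\le9^k$, so $\mathbb E(P^2-L)_+\le\delta$.

Let $\Phi(a)\in\mathbb R^N$, where $N=\binom{n+k}k$, list the orthonormal Hermite polynomials of degree at most $k$. Since $h_l(t)^2\le C_k(1+t^2)^l$ for $l\le k$, we have $\|\Phi(a)\|^2\le C_k'(n+\|a\|^2)^k$. Also, $\max_i\|a_i\|^2=O(n+\log m)$ with probability at least $1-1/m$.

Apply the covariance estimate to the vectors $\Phi(a_i)$, multiplied by independent signs to center them. For $C$ large, it gives
$$\frac1m\sum_iP(a_i)^2\le1+\delta\quad\text{for all }P\in\mathcal P.$$
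The sets $\{P^2>t\}$ have VC dimension $O(N)$. Integrating the VC inequality over $t\in[0,L]$ gives $\frac1m\sum_i\min\{P(a_i)^2,L\}\ge1-2\delta$ for all $P\in\mathcal P$. Subtracting, we find
$$\frac1m\sum_i\big(P(a_i)^2-L\big)_+\le3\delta\quad\text{for all }P\in\mathcal P.$$

Write $Q_\varphi=\sum_lc_lP_l^2$, with $P_l\in\mathcal P$, $c_l\ge0$ and $\sum_l c_l\le M$. Then
$$(|\varphi|-ML)_+\le\sum_lc_l(P_l^2-L)_+.$$
Clipping $\varphi$ to $[-ML,ML]$ therefore changes the quantity to be bounded by at most $4M\delta$. For the clipped functions, the VC inequality integrated over $t\in[-ML,ML]$ gives a uniform deviation of at most $\delta$ when $C$ is large. The total is at most $5M\delta=\eta$. ∎

For Condition 1, condition on $\mathcal I$ and apply the lemma to $\varphi(a)=1_B(a)\langle a,v\rangle^\ell$. This class is semialgebraic with $O(n)$ parameters, and $\varphi$ is dominated by the square $\langle a,v\rangle^\ell$.

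For Condition 2, take $\varphi(a)=|\langle H_{2j}(a),U\rangle|$ with $U=\sum_l\sigma_lu_l\otimes u_l$. This class is semialgebraic with $O(Rn^k)$ parameters. For a unit tensor $u$, the definition of $H_{2j}$ gives
$$|\langle H_{2j}(a),u\otimes u\rangle|\le\mathbb E_g\big|\langle u,(a+\iota g)^{\otimes j}\rangle\big|^2.$$
The right side is a positive semidefinite quadratic form in $\Phi(a)$, and hence a sum of squares of the required degree. Since $a+\iota g$ is a circular complex Gaussian vector, Wick's formula bounds its mean by $2^jj!$. Summing over $l$ verifies the second hypothesis of the lemma.

Finally, $\mathbb E\varphi\le\|U\|\le\sqrt R$. The lemma with $\eta=1$ and $W=[m]$ bounds the empirical mean by $\sqrt R+1\le2\sqrt R$. ∎

## Appendix B: Proofs for Section 5

### B.1 Proof of Proposition 3

Condition on $\mathcal I$ and the outlying data. Almost surely, any $n$ or fewer outlying vectors are linearly independent. A vector that satisfies $q$ outlying equalities therefore lies in one of finitely many fixed affine spaces of dimension $(n-q)_+$.

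Fix such a space, a sequence of distinct inliers, and signs $\sigma_i$. Impose the constraints $\langle a_i,x-\sigma_ix_\star\rangle=0$ one at a time. While the current space contains a point other than $\pm x_\star$, the next constraint almost surely excludes that point, so the dimension drops or the space becomes empty.

There are finitely many choices of space, sequence and signs. Hence, almost surely, any $x\ne\pm x_\star$ that satisfies $q$ outlying equalities satisfies at most $(n-q)_+$ inlying ones. The total is at most $\max\{n,pm\}$. ∎

### B.2 Proof of Proposition 4

*Part 1.* Let $\Delta=X-x_\star x_\star^T$. Put $s_i=1$ for $i\in\mathcal I$ and $s_i=-1$ otherwise, so that $\sum_is_i=2\gamma m$. By the triangle inequality,
$$\bar f(X)-\bar f(x_\star x_\star^T)\ge\frac1m\sum_is_i|a_i^T\Delta a_i|\ge2\gamma\,\mathbb E|a^T\Delta a|-\frac Vm\|\Delta\|_*,$$
where
$$V=\sup_{\|\Delta\|_*\le1}\Big|\sum_is_i\big(|a_i^T\Delta a_i|-\mathbb E|a^T\Delta a|\big)\Big|.$$

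Since $X\succeq0$, the matrix $\Delta$ has at most one negative eigenvalue, so $\|\Delta\|_*\le|\operatorname{tr}\Delta|+2\|\Delta\|_F$. Hypercontractivity then gives
$$\mathbb E|a^T\Delta a|\ge c\big((\operatorname{tr}\Delta)^2+2\|\Delta\|_F^2\big)^{1/2}\ge c'\|\Delta\|_*.$$

Let $\varepsilon_i$ be independent random signs. Symmetrization and the contraction principle [19, Theorem 4.12] give
$$(\mathbb EV^n)^{1/n}\le4\Big(\mathbb E\Big\|\sum_i\varepsilon_ia_ia_i^T\Big\|_{\rm op}^n\Big)^{1/n}\le C'\sqrt{mn}.$$
The last step uses $m\ge n$ and the standard bound from a net and Bernstein's inequality: the operator norm exceeds $C(\sqrt{m(n+u)}+n+u)$ with probability at most $2e^{-u}$.

By Markov's inequality, $V\le eC'\sqrt{mn}$ with probability at least $1-e^{-n}$. The claim follows when $m\ge Cn/\gamma^2$.

*Part 2.* Let $N=|\mathcal I|\ge m/2\ge n$. Write the inlying submatrix as $A_{\mathcal I}=[g\ \ G]$, where $g$ is its first column. Put $w=G^Tg$ and $v=(1,-w/\|w\|)/\sqrt2$.

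Given $g$, the ratio $\|w\|^2/\|g\|^2$ has the $\chi^2_{n-1}$ law. The quantity $\|Gw\|^2/\|w\|^2$ equals this ratio plus an independent $\chi^2_{N-1}$ variable. Therefore
$$\|A_{\mathcal I}v\|^2=\tfrac12\|g\|^2+\frac{\|Gw\|^2}{2\|w\|^2}-\|w\|=N+\frac n2-\sqrt{nN}+O_P(\sqrt m).$$
The outlying vectors are independent of $v$, so $\|A_{\mathcal I^c}v\|^2=N-2\gamma m+O_P(\sqrt m)$.

We have $2\gamma m\le0.2\sqrt{nm}$ and $\sqrt{nN}-n/2\ge0.35\sqrt{nm}$. With probability tending to one, it follows that
$$\|A_{\mathcal I}v\|^2-\|A_{\mathcal I^c}v\|^2\le-0.1\sqrt{nm}.$$

Let $x=\sqrt m\,v$. With probability tending to one, all the values $\langle a_i,x\rangle^2$ and $\langle a_i,x_\star\rangle^2$ are below $m^5$, and $\|Ax_\star\|^2\le2m$. For large $n$ we conclude that
$$m\big(f(x)-f(x_\star)\big)\le m\big(\|A_{\mathcal I}v\|^2-\|A_{\mathcal I^c}v\|^2\big)+\|Ax_\star\|^2<0.\qquad∎$$

### B.3 Proof of Theorem 3

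*The case $m<Cn^2$.* Here $m\ge Cn/\gamma^2$, so Proposition 4(1) applies, and $\gamma\ge1/(2m)$. Minimize the convex function $\bar f$ over $X\succeq0$ to additive accuracy $c\epsilon^2/(6m)$. This takes polynomial time, since the growth bound confines the minimizer to a ball of radius $O(m\max_ib_i)$.

The resulting $X$ satisfies $\|X-x_\star x_\star^T\|_*\le\epsilon^2/3$. Let $\hat x\hat x^T$ be its best rank-one approximation. Then
$$d(\hat x,x_\star)^2\le\|\hat x\hat x^T-x_\star x_\star^T\|_*\le2\sqrt2\,\|X-x_\star x_\star^T\|_F\le\epsilon^2.$$

*The case $m\ge Cn^2$.* Use the constants of Section 4 for $\alpha=\frac12$ and $k=2$, and set $t=\epsilon/(m^3+K)$. Run Algorithm 1 with accuracy $t/m$, and return any listed $\hat x$ with $|S(\hat x,t)|>m/2$.

With probability $1-O(1/n)$, Conditions 1 and 2 hold and $\max_i\|a_i\|\le m$. On this event, the vector promised by Theorem 2 fits every inlier to accuracy $t$, so a valid $\hat x$ exists.

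If $S(\hat x,t)$ contains at least $m/4$ inliers, then Lemma 3(2) gives $d(\hat x,x_\star)\le Kt\le\epsilon$. Otherwise it contains more than $m/4$ outliers. It also contains at least one inlier, because $p<\frac12$.

To handle this case, consider the vectors that fit at least $m/4$ outliers to accuracy $t$. Using only the outlying data, greedily choose from them a family $\mathcal N$ with pairwise distances above $Kt$, stopping if it reaches eight members. By Lemma 3(3), on our event the family has fewer than eight members and is therefore maximal. So $d(\hat x,x')\le Kt$ for some $x'\in\mathcal N$. An inlier $i\in S(\hat x,t)$ then satisfies
$$\min_\pm|\langle a_i,x'\pm x_\star\rangle|\le(1+Km)t.$$

Given $\mathcal I$, the family $\mathcal N$ is independent of the inlying vectors. For a given inlier $i$ and a given $x'\in\mathcal N$ with $d(x',x_\star)>m^3t$, the last inequality has probability $O(m^{-2})$. A union bound over at most $8m$ pairs shows that $d(x',x_\star)\le m^3t$, except with probability $O(1/m)$. Hence $d(\hat x,x_\star)\le(m^3+K)t=\epsilon$. ∎
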